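# On the Common Information of Archimedean Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

An Archimedean copula with a completely monotone generator is a mixture of product distributions over a latent variable, the frailty. We ask whether this is the most economical way to explain its dependence, that is, whether the frailty attains Wyner's common information. We prove that it does for every such generator in every dimension $d\ge 6$, and that the optimum is essentially unique. In dimensions two and three the answer is negative for the Clayton, Gumbel, Frank, Joe and Ali–Mikhail–Haq families. The positive result rests on a sharp entropy inequality for independent positive variables, and extends to spherical normal scale mixtures for $d\ge 12$. It gives closed forms for the Clayton and uncorrelated Student copulas, and monotonicity in the dependence parameter for several families. Dimensions four and five remain open.

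## 1 Introduction

Dependence between random quantities is often explained by a hidden cause that they share. A standard example in the framework of copulas is the Archimedean construction

$$C(u_1,\dots,u_d)=\psi\big(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d)\big).$$

When $\psi$ is the Laplace transform of a positive variable $V$, the coordinates are independent given $V$ (Marshall and Olkin, 1988). The variable $V$ is called the frailty. Tenzer and Elidan (2016) used this mixture representation to show that, in many families, the mutual information is monotone in the dependence parameter.

A distribution can usually be written as a mixture of products in many ways, and information theory assigns a cost to each. The *common information* of a vector $\mathbf U\sim C$ is

$$\mathcal W(C)=\inf\{I(\mathbf U;W):\ U_1,\dots,U_d\text{ are independent given }W\}.\tag{1.1}$$

Wyner (1975) introduced it for two discrete variables, as the rate of shared randomness that separate agents need in order to simulate them. Xu, Liu and Chen (2013) extended it to several variables and to continuous ones. The mixture representation gives $\mathcal W(C)\le I(\mathbf U;V)$. Is there a cheaper explanation than the frailty?

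Exact values of (1.1) are rare (see Yu and Tan, 2022), and computing it is NP-hard for finite alphabets (Bruno and Vaccaro, 2026). The closest results concern additive Gaussian noise. Xu, Liu and Chen treated equicorrelated Gaussian vectors. Yang and Chen (2014) treated an arbitrary signal observed through Gaussian channels, a case that Sula and Gastpar (2021) recovered from a general bound based on covariances. For the copulas considered here, the general lower bound by the dual total correlation (see Li and El Gamal, 2017) leaves a substantial gap. For the six-dimensional Clayton copula with $\theta=1$ it gives $0.621$ nats, while the frailty costs $1.107$.

We show that the frailty is optimal whenever $d\ge6$, with no assumption on its distribution. The infimum in (1.1) then reduces to a one-dimensional entropy. The same holds for the scale variable of a spherical normal mixture when $d\ge12$. Unlike in the case of additive Gaussian noise, a restriction on the dimension is necessary: for $d\le3$ we construct a strictly cheaper latent variable.

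The proof uses the standard dual approach to (1.1), which bounds the entropy of every product distribution by a linear functional. The difficulty is to find a bound that is tight at all values of the frailty simultaneously. We give one explicitly. In the Archimedean case, we prove it by capping the hazard rates of all coordinates at a common level and lowering that level to zero.

Section 2 collects the background. Section 3 proves the optimality of the frailty, and Section 4 treats dimensions two and three. Section 5 gives examples and discusses monotonicity. Section 6 concludes.

## 2 Preliminaries

Logarithms are natural, and $h$ denotes differential entropy. We write $T_a$ for a gamma variable with shape $a$ and rate one, and

$$\eta(a)=h(\log T_a)=\log\Gamma(a)-a\,\Gamma'(a)/\Gamma(a)+a .$$

### 2.1 Copulas with a Frailty

Let $V$ take values in $(0,\infty)$. We consider two constructions.

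* **Archimedean copulas.** Let $\psi(t)=Ee^{-tV}$. By Bernstein's theorem, these are exactly the completely monotone generators with $\psi(0)=1$ and $\psi(\infty)=0$. The copula is the law of $U_i=\psi(G_i/V)$, where the $G_i$ are independent standard exponentials.
* **Spherical normal mixtures.** The copula is that of $Z_i=N_i/\sqrt V$, where the $N_i$ are independent standard normals. Here $Z_i^2/2=G_i/V$ with $G_i\sim T_{1/2}$.

In both cases, up to coordinatewise bijections and independent random signs, $\mathbf U$ is the vector

$$X_i=G_i/V,\qquad i=1,\dots,d,\tag{2.1}$$

where the $G_i$ are independent copies of $G=T_\alpha$, independent of $V$. The shape is $\alpha=1$ in the first case and $\alpha=1/2$ in the second. We write $g$ for the density of $G$.

The sum $\sum_iX_i$ is sufficient for $V$. Hence

$$I(\mathbf U;V)=I(\mathbf X;V)=h(\log T_{\alpha d}-\log V)-\eta(\alpha d),\tag{2.2}$$

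with $T_{\alpha d}$ independent of $V$. The value $+\infty$ is allowed.

Let $H(C)=-\int c\log c$ be the copula entropy, where $c$ is the copula density. If $I(U_1;V)<\infty$, the chain rule for relative entropy gives

$$I(\mathbf U;V)=H(C)+d\,I(U_1;V).\tag{2.3}$$

### 2.2 Quantile Transforms and the Dispersive Order

The first lemma is the classical quantile formula for entropy.

**Lemma 2.1.** *Let $X>0$ have a density $f$ and a finite mean. Let $\tau$ be the increasing map with $\tau(G)\sim X$, and let $\ell$ be its almost everywhere derivative. Then*

$$\tau(y)=\sigma(y)+\int_0^y\ell(z)\,dz$$

*with $\sigma$ nonnegative and nondecreasing. Moreover, $E\log^+\ell(G)<\infty$ and*

$$h(X)=h(G)+E\log\ell(G).$$

**Proof.** The first statement is the Lebesgue decomposition of $\tau$. Since $\tau(G)$ has a density, the distribution function of $X$ has derivative $f(\tau(y))$ at $\tau(y)$ for almost every $y$. Differentiating $P(X\le\tau(y))=P(G\le y)$ gives $f(\tau(y))\ell(y)=g(y)$ almost everywhere. Now take logarithms and expectations. The positive part of $-\log f(X)$ is integrable because $EX<\infty$. ∎

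The second lemma concerns variables that dominate $G$ in the dispersive order (Shaked and Shanthikumar, 2007). Throughout the paper,

$$\lambda=\lambda(t)=\frac1{1+t},\qquad t>0 .$$

**Lemma 2.2.** *Let $Y=G+\xi(G)$, where $\xi$ is nonnegative and nondecreasing and $E\xi(G)<\infty$. Define $s(t)$ by $Ee^{-tY}=\lambda^\alpha e^{-s(t)}$. Then $s(t)/t$ is nonincreasing, and*

$$0\le s(t)\le t\,(EY-\alpha).$$

*If $s(1)=0$, then $\xi=0$.*

**Proof.** A change of variable gives $e^{-s(t)}=Ee^{-t\xi(\lambda G)}$. This proves $s\ge0$ and the last claim. Jensen's inequality gives $s(t)\le tE\xi(\lambda G)\le tE\xi(G)$. Finally, $e^{-s(t)/t}$ is the power mean of order $t$ of the variable $e^{-\xi(\lambda G)}$. This variable is nondecreasing in $t$, and power means are nondecreasing in their order. ∎

## 3 The Optimality of the Frailty

We can now state the main result.

**Theorem 3.1.** *Let $C$ be a $d$-dimensional copula with frailty $V$. Then $\mathcal W(C)=I(\mathbf U;V)$ in each of the following cases:*

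*(a) $C$ is Archimedean with a completely monotone generator, and $d\ge6$.*

*(b) $C$ is the copula of a spherical normal mixture, and $d\ge12$.*

*If this value is finite and $W$ attains it, then there is a function $v(W)$, distributed as $V$, such that the law of $\mathbf U$ given $W=w$ is its law given $V=v(w)$, for almost every $w$.*

Combining the theorem with (2.2) and (2.3) gives the following. The last statement holds because adding an independent variable cannot decrease differential entropy.

**Corollary 3.2.** *In cases (a) and (b),*

$$\mathcal W(C)=h(\log T_{\alpha d}-\log V)-\eta(\alpha d).$$

*When $I(U_1;V)<\infty$, this equals $H(C)+d\,I(U_1;V)$. Multiplying $V$ by an independent positive variable cannot decrease $\mathcal W(C)$.*

We derive Theorem 3.1 from an entropy inequality in dimension $d_0=6/\alpha$. For $x\in(0,\infty)^{d_0}$, let $S_i$, $S_{ij}$ and $S_{ijk}$ be the sums of the coordinates of $x$ with the indicated ones *omitted*. Define

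$$\Phi(x)=\begin{cases}\displaystyle 4\sum_i\frac{x_i}{S_i}-4\sum_i\log S_i+2\sum_{i<j}\log S_{ij}, & \alpha=1,\ d_0=6,\\[3mm] \displaystyle\frac92\sum_i\frac{x_i}{S_i}-\frac94\sum_i\log S_i+\frac3{20}\sum_{i<j<k}\log S_{ijk}, & \alpha=\tfrac12,\ d_0=12,\end{cases}$$

and

$$F(x)=\Phi(x)+(1-\alpha)\sum_i\log x_i+\kappa .$$

The constant $\kappa$ is chosen so that $EF(G_1,\dots,G_{d_0})=d_0h(G)$. For $\alpha=1$ it equals $6\gamma-5$, where $\gamma$ is Euler's constant. In both cases $\Phi(rx)=\Phi(x)+6\log r$, so

$$F(rx)=F(x)+d_0\log r .\tag{3.1}$$

**Theorem 3.3.** *Let $X_1,\dots,X_{d_0}$ be independent positive variables with densities, finite means and $E|\log X_i|<\infty$. Then*

$$\sum_ih(X_i)\le EF(X_1,\dots,X_{d_0}).$$

*Equality holds if and only if all the $X_i$ are distributed as $G/v$ for one and the same $v>0$.*

The coefficient of $x_i$ in the first sum of $\Phi$ is an unbiased estimator of the rate $v$, computed from the other coordinates. The logarithmic terms are chosen so that $E\,\partial_1\Phi(x_1,G_2,\dots,G_{d_0})=1$ for every $x_1$. The key fact is that spreading out the other coordinates turns this identity into an inequality, after averaging over $x_1$.

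**Lemma 3.4.** *Let $Y_1,\dots,Y_{d_0}$ be independent. Suppose that $Y_1$ is stochastically at least as large as $G$, and that $Y_j=G_j+\xi_j(G_j)$ for $j\ge2$, with each $\xi_j$ as in Lemma 2.2. Then*

$$E\,\partial_1\Phi(\mathbf Y)\le1 .$$

*The inequality is strict unless $\xi_j=0$ for all $j\ge2$.*

We first deduce the two theorems from the lemma, and then prove the lemma in cases (a) and (b).

### 3.1 From the Entropy Inequality to the Common Information

For $d\ge d_0$, let $F_d$ be $d/d_0$ times the average of $F$ over all sets of $d_0$ coordinates. Theorem 3.3, including its equality case, and (3.1) then hold for $F_d$, with $d$ in place of $d_0$. A similar passage to subsets is used by Xu, Liu and Chen (2013) for binary sources.

Let $\mathbf X$ be as in (2.1), with density $p$, and put $\Lambda=-\log p-F_d$. For a latent variable $W$ with conditional densities $p(\cdot\mid W)$, write

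$$\log\frac{p(\mathbf X\mid W)}{p(\mathbf X)}=R_W+\Lambda(\mathbf X),\qquad R_W=\log p(\mathbf X\mid W)+F_d(\mathbf X).\tag{3.2}$$

By (3.1), $R_V=\sum_i\log g(G_i)+F_d(\mathbf G)$, which is integrable and has mean zero. Thus $\Lambda(\mathbf X)$ has an integrable negative part, and $E\Lambda(\mathbf X)=I(\mathbf X;V)$.

Now let $W$ be admissible in (1.1), with $I(\mathbf U;W)<\infty$. Given $W$, the $X_i$ are independent and have densities. The variables $X_i/\sum_{j\ne i}X_j$ and $\log X_i-\log X_j$ do not involve $V$ and are integrable. By conditional independence and Fubini's theorem, $E[X_i\mid W]$ and $E[\,|\log X_i|\mid W]$ are therefore almost surely finite. Theorem 3.3 applies conditionally and gives

$$E[R_W\mid W]\ge0 .$$

The left side of (3.2) is integrable, so $R_W$ has an integrable positive part. It follows that $R_W$ is integrable with $ER_W\ge0$. Hence

$$I(\mathbf U;W)\ge I(\mathbf X;W)=ER_W+I(\mathbf X;V)\ge I(\mathbf U;V).$$

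If equality holds, then $E[R_W\mid W]=0$ almost surely. Given $W$, the $X_i$ are then distributed as $G/v(W)$ with a common rate $v(W)$. By uniqueness of Laplace transforms, $v(W)$ has the law of $V$. In case (b), equality also gives $I(\mathbf U;W\mid\mathbf X)=0$, so the signs remain independent and uniform given $(\mathbf X,W)$. This proves Theorem 3.1. ∎

### 3.2 Proof of the Entropy Inequality

The equality for $X_i\sim G/v$ follows from (3.1). For the rest, we may assume that $EF(\mathbf X)<\infty$ and $h(X_i)>-\infty$ for all $i$, since otherwise the inequality is strict and trivial. By independence, each $E[1/S_i]$ is then finite.

Write $X_i=\sigma_i(G_i)+\int_0^{G_i}\ell_i$ as in Lemma 2.1. For $r>0$, define

$$X_i^r=\sigma_i(G_i)+\int_0^{G_i}\max(\ell_i(y),r)\,dy .$$

When $\alpha=1$, the function $1/\ell_i$ is the hazard rate at the corresponding quantile, so this caps all hazard rates at $1/r$. In both cases,

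$$\max(X_i,rG_i)\le X_i^r\le X_i+rG_i .\tag{3.3}$$

Consider the deficit

$$\Delta(r)=EF(\mathbf X^r)-\sum_i\Big(h(G)+E\log\max(\ell_i(G_i),r)\Big).$$

By (3.3) and dominated convergence, $\Delta(0+)=EF(\mathbf X)-\sum_ih(X_i)$. By (3.1),

$$\Delta(r)=EF(\mathbf X^r/r)-\sum_i\Big(h(G)+E\log\max(\ell_i(G_i)/r,1)\Big).$$

Since $G_i\le X_i^r/r\le G_i+X_i/r$, dominated convergence also gives $\Delta(\infty)=0$. It remains to show that $\Delta$ is nonincreasing.

The map $r\mapsto X_i^r$ is Lipschitz, with derivative $\int_0^{G_i}\mathbf 1\{\ell_i(y)<r\}\,dy\le G_i$. Moreover, for a numerical constant $A$,

$$G_i\,|\partial_iF(\mathbf X^r)|\le\frac{X_i^r}{r}|\partial_iF(\mathbf X^r)|\le\frac Ar\Big(1+\sum_j\frac{X_j+rG_j}{r\sum_{k\ne j}G_k}\Big).$$

This bound is integrable, uniformly for $r$ in compact subsets of $(0,\infty)$. By Fubini's theorem, $\Delta$ is locally absolutely continuous, and for almost every $r$,

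$$\Delta'(r)=\sum_i\int_{\{y:\ \ell_i(y)<r\}}\Big(E\big[\partial_iF(\mathbf X^r)\mathbf 1\{G_i>y\}\big]-\frac{g(y)}r\Big)dy .\tag{3.4}$$

Each $X_j^r/r-G_j$ is a nonnegative, nondecreasing, integrable function of $G_j$. Conditioning on $G_i>y$ preserves independence and leaves $X_i^r/r$ stochastically at least as large as $G$. Lemma 3.4, with coordinate $i$ in the first position, therefore gives

$$E[\partial_i\Phi(\mathbf X^r)\mid G_i>y]\le1/r .$$

Using also $X_i^r\ge rG_i$ and $-g'(y)=\big(1+\frac{1-\alpha}y\big)g(y)$, we obtain

$$E\big[\partial_iF(\mathbf X^r)\mathbf 1\{G_i>y\}\big]\le\frac1rE\Big[\Big(1+\frac{1-\alpha}{G}\Big)\mathbf 1\{G>y\}\Big]=\frac{g(y)}r .$$

Thus every integrand in (3.4) is nonpositive, and $\Delta(0+)\ge0$.

Suppose now that $\Delta(0+)=0$, so that $\Delta'=0$ almost everywhere. Let $r_0=\min_i\operatorname{ess\,inf}\ell_i$, and let $i$ attain the minimum. For $r>r_0$, the set $\{\ell_i<r\}$ has positive measure. The strictness in Lemma 3.4 then forces $X_j^r=rG_j$ for all $j\ne i$ and almost every $r>r_0$. Letting $r\downarrow r_0$ gives $X_j=r_0G_j$, and in particular $r_0>0$. Each such $j$ also attains the minimum, so the same argument gives $X_i=r_0G_i$. ∎

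### 3.3 Proof for (a): Archimedean Copulas

We prove Lemma 3.4 for $\alpha=1$. The following notation is also used in case (b). Indices $j,k$ range over $2,\dots,d_0$. Let $s_j(t)$ be the function that Lemma 2.2 associates with $Y_j$, and put

$$s=\sum_js_j,\qquad a=s(1),\qquad Ee^{-tY_1}=\lambda^\alpha w(t).$$

Then $0\le w\le1$, and Lemma 2.2 gives

$$s(t)\ge at\quad(t\le1),\qquad s(t)\le at\quad(t\ge1).\tag{3.5}$$

Also, $a=0$ only if all the $\xi_j$ vanish.

**Step 1: an integral representation.** We have

$$\partial_1\Phi=\frac4{S_1}-4\sum_j\Big(\frac{x_j}{S_j^2}+\frac1{S_j}\Big)+2\sum_{j<k}\frac1{S_{jk}} .$$

Insert $z^{-1}=\int_0^\infty e^{-tz}dt$ and $z^{-2}=\int_0^\infty te^{-tz}dt$, and use independence. Each term has a finite expectation. Since $\int_0^\infty4\lambda^5dt=1$, we get

$$1-E\,\partial_1\Phi(\mathbf Y)=\int_0^\infty\lambda^4\,\Xi(t)\,dt,\qquad\Xi=4\lambda(1-e^{-s})-wB,$$

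where

$$e^sB=2\sum_{j<k}e^{s_j+s_k}-4\sum_j\lambda(1+tEY_j)\,e^{s_j}.$$

**Step 2: pointwise bounds.** Put $o_j=e^{s_j}-1$. Lemma 2.2 gives $\lambda(1+tEY_j)\ge1+\lambda s_j$. There are five indices $j$, and $\sum_jo_j+\sum_{j<k}o_jo_k\le e^s-1$. Hence

$$\begin{aligned}e^sB&\le4\sum_jo_j+2\sum_{j<k}o_jo_k-4\lambda\sum_js_je^{s_j}\\&\le2(e^s-1)+\sum_j\big(2o_j-4\lambda s_je^{s_j}\big).\end{aligned}$$

If $t\le3$, then $\lambda\ge1/4$. The inequality $2(e^z-1)\le z(e^z+1)$ for $z\ge0$ bounds the $j$th summand by $(2-4\lambda)s_j$. Thus

$$B\le2(1-e^{-s})+(2-4\lambda)se^{-s}.$$

If $t\ge1$, then $\lambda\le1/2$. The inequality $o_j\le s_je^{s_j}$ bounds the $j$th summand by $(2-4\lambda)o_j$. Thus

$$B\le(4-4\lambda)(1-e^{-s}).$$

Both upper bounds are nonnegative, the first because $se^{-s}\le1-e^{-s}$. They are therefore also upper bounds for $wB$. With $\beta(z)=1-e^{-z}+ze^{-z}$, we conclude that

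$$\Xi\ge(4\lambda-2)\,\beta(s)\quad(t\le3),\qquad\quad\Xi\ge(4\lambda-2)\cdot2(1-e^{-s})\quad(t\ge1).\tag{3.6}$$

**Step 3: integration.** The factor $4\lambda-2$ is positive for $t<1$ and negative for $t>1$. The function $\beta$ is increasing and concave on $[0,2]$, with $\beta(0)=0$ and $\beta(1)=1$. It is at least $1$ on $[1,\infty)$.

Suppose first that $a\le1$. By (3.5) and concavity,

$$\begin{aligned}\beta(s)&\ge\beta(at)\ge t\beta(a)&&(t\le1),\\ \beta(s)&\le\beta(at)\le t\beta(a)&&(1\le t\le2),\\ 2(1-e^{-s})&\le2(1-e^{-at})\le t(1-e^{-2a})\le t\beta(a)&&(t\ge2).\end{aligned}$$

The last inequality is strict when $a>0$. By (3.6), $\Xi\ge(4\lambda-2)\,t\beta(a)$ for all $t$. Therefore

$$\int_0^\infty\lambda^4\Xi\,dt\ge\beta(a)\int_0^\infty t\lambda^4(4\lambda-2)\,dt=\beta(a)\int_0^1\lambda(1-\lambda)(4\lambda-2)\,d\lambda=0,\tag{3.7}$$

with strict inequality when $a>0$.

If $a>1$, then $\beta(s)\ge\beta(t)\ge t$ for $t\le1$. Now (3.6) gives

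$$\int_0^\infty\lambda^4\Xi\,dt\ge\int_0^1t\lambda^4(4\lambda-2)\,dt-2\int_1^\infty\lambda^4(2-4\lambda)\,dt=\frac1{16}-\frac1{24}>0 .$$

This proves the lemma in case (a). ∎

### 3.4 Proof for (b): Spherical Normal Mixtures

Now $\alpha=1/2$, and there are eleven indices $j$. Let $u_j=e^{-s_j}$, and let $e_m(u)$ be the $m$th elementary symmetric polynomial in these eleven numbers. The computation of Step 1, together with $\int_0^\infty\frac92\lambda^{11/2}dt=1$, gives

$$1-E\,\partial_1\Phi(\mathbf Y)=\frac92\int_0^\infty\lambda^{9/2}\big(\lambda(1-e^{-s})-wB\big)dt,$$

where now

$$B=\frac{e_8(u)}{30}-\frac{e_{10}(u)}2-\lambda\sum_jt\big(EY_j-\tfrac12\big)\prod_{k\ne j}u_k .$$

Let $K$ count the failures in eleven independent trials with success probabilities $u_j$. Then $e_m(u)=E\binom{11-K}m$. The quantity

$$\frac1{30}\binom{11-K}8-\frac12\binom{11-K}{10}$$

equals $0,\ 1,\ \frac3{10},\ \frac1{30}$ for $K=0,1,2,3$, and vanishes for larger $K$. By Lemma 2.2, $t(EY_j-\frac12)\ge s_j\ge1-u_j$, so the sum over $j$ in $B$ is at least $P(K=1)$. Since $P(K\ge1)=1-e^{-s}$,

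$$wB\le(1-e^{-s})\max\big(1-\lambda,\tfrac3{10}\big).$$

The function $\lambda-\max(1-\lambda,\frac3{10})$ is positive for $t<1$ and negative for $t>1$. By (3.5) and concavity, $1-e^{-s}$ is at least $t(1-e^{-a})$ in the first range and at most $t(1-e^{-a})$ in the second. Hence

$$\begin{aligned}1-E\,\partial_1\Phi(\mathbf Y)&\ge\frac92(1-e^{-a})\int_0^1\lambda^{3/2}(1-\lambda)\Big(2\lambda-1-\big(\lambda-\tfrac7{10}\big)_+\Big)d\lambda\\&\ge\frac92(1-e^{-a})\Big(\frac4{315}-\frac9{2000}\Big).\end{aligned}$$

In the last step we used $\lambda^{3/2}\le1$ in the subtracted term. The bound is nonnegative, and it is positive when $a>0$. ∎

## 4 Bivariate and Trivariate Copulas

In low dimension, the frailty fails to be optimal as soon as it has enough spread.

**Theorem 4.1.** *Let $C$ be an Archimedean copula of dimension $2$ or $3$, with frailty $V$ and $I(\mathbf U;V)<\infty$. If the support of $V$ contains two positive points whose ratio exceeds $12$, then $\mathcal W(C)<I(\mathbf U;V)$.*

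**Proof.** Take $d=3$ first. Let $p$ and $q$ be exponential densities with rates $v$ and $Mv$, where $M>12$. For $0<\varepsilon<1/M$, the function $p-\varepsilon q$ is positive, and

$$p^{\otimes3}+q^{\otimes3}=\frac12\sum_\pm(p\pm\varepsilon q)\otimes(p\mp\varepsilon q)\otimes p\ +\ q\otimes q\otimes(q+\varepsilon^2p).\tag{4.1}$$

The right side consists of three product distributions, with weights $\frac{1-\varepsilon^2}2$, $\frac{1-\varepsilon^2}2$ and $1+\varepsilon^2$. We compare the weighted sums of entropies on the two sides.

We have $h(p)-h(q)=\log M$ and

$$\begin{aligned}h\big(p+z(q-p)\big)&=h(p)-z\Big(1-\frac1M\Big)-\frac{z^2}2\,\frac{(M-1)^2}{2M-1}+O(|z|^3)&&(z\to0),\\ h\big(q+z(p-q)\big)&=h(q)+z(M-1)+o(z)&&(z\downarrow0).\end{aligned}$$

The first expansion holds because $q/p$ is bounded. The second holds because $KL(q+z(p-q)\,\|\,q)=o(z)$, which follows from $KL(p\,\|\,q)<\infty$, convexity and dominated convergence. Apply the first with $z=\pm\varepsilon/(1\pm\varepsilon)$ and the second with $z=\varepsilon^2/(1+\varepsilon^2)$. The weighted entropy of the right side of (4.1) exceeds that of the left side by

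$$\varepsilon^2\Big(M+1-\frac2M-\frac{(M-1)^2}{2M-1}-3\log M\Big)+o(\varepsilon^2).$$

The bracket exceeds $0.11$ at $M=12$ and is increasing for $M\ge6$. So for every $M>12$ there is a least integer $k>M$ for which $\varepsilon=1/k$ gives a strict gain. We use this value of $\varepsilon$.

Choose disjoint compact neighborhoods of the two support points, small enough that all ratios between them exceed $12$. Remove equal positive masses from the law of $V$ in the two neighborhoods, and pair the removed values independently. Apply (4.1) to each pair. Let $W$ record the pair and the product used, and let $W=V$ on the remaining mass.

The law of $\mathbf X$ is unchanged, and its coordinates are independent given $W$. In $I(\mathbf X;W)=E\,KL(P_{\mathbf X\mid W}\,\|\,P_{\mathbf X})$, write each modified term as a cross-entropy minus an entropy. The total cross-entropy is finite and, by (4.1), unchanged. The total entropy has increased. Hence $I(\mathbf X;W)<I(\mathbf X;V)$.

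Finally, the entropy gain is a sum over the three coordinates, so its sum over some pair of coordinates is positive. By exchangeability, restricting to that pair proves the case $d=2$. ∎

## 5 Examples

The generators and frailties below can be found in Joe (1997).

### 5.1 Examples Satisfying the Conditions of Theorem 3.1

Gamma frailties give closed forms. For independent $T_a$ and $T_b$, the map from $(\log T_a,\log T_b)$ to $(\log(T_b/T_a),\log(T_a+T_b))$ preserves volume, and the latter two variables are independent. Therefore

$$h(\log T_b-\log T_a)=\eta(a)+\eta(b)-\eta(a+b).$$

Also, for $a<a'$, the variable $T_a$ is distributed as $T_{a'}$ times an independent beta variable.

* **Clayton, $d\ge6$.** Here $\psi(t)=(1+t)^{-1/\theta}$ and $V=T_{1/\theta}$, so
$$\mathcal W(C_\theta)=\eta(1/\theta)-\eta(1/\theta+d).$$
By Corollary 3.2, this is nondecreasing in $\theta$.

* **Gumbel, $d\ge6$.** Here $\psi(t)=\exp(-t^{1/\theta})$, and the frailty $V_\theta$ is positive stable. Since $X_1\sim G^\theta$, we have $I(U_1;V)=\log\theta$. The common information and the copula entropy therefore determine each other:
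$$\mathcal W(C_\theta)=H(C_\theta)+d\log\theta .$$
For $\theta<\theta'$, Laplace transforms show that $V_{\theta'}\sim V_\theta\,(V_{\theta'/\theta})^{\theta}$ with independent factors. Thus $\mathcal W$ is nondecreasing in $\theta$.

* **BB1, $d\ge6$.** Here $\psi(t)=(1+t^{1/\delta})^{-1/\theta}$ and $V=V_\delta\,T_{1/\theta}^{\delta}$. For fixed $\delta$, the common information is nondecreasing in $\theta$.

* **Frank, Joe and Ali–Mikhail–Haq, $d\ge6$.** As for every generator in case (a), $\mathcal W(C)+\eta(d)$ is the entropy of the univariate density
$$y\mapsto e^{dy}\,|\psi^{(d)}(e^y)|/(d-1)!\,.$$

* **Student with identity correlation, $d\ge12$.** With $\nu$ degrees of freedom, $V$ is a multiple of $T_{\nu/2}$, so
$$\mathcal W(C_\nu)=\eta(\nu/2)-\eta\big((\nu+d)/2\big).$$
This is nonincreasing in $\nu$.

Away from independence, all the Archimedean frailties above have unbounded support and satisfy $E|\log V|<\infty$. By Theorem 4.1, none of them is optimal when $d\le3$.

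### 5.2 Opposite Orderings of Mutual and Common Information

Tenzer and Elidan (2016, Theorem 4.1(b)) show that $-H(C_1)\le-H(C_2)$ when the generators are completely monotone and $\psi_1^{-1}\circ\psi_2$ has a completely monotone derivative. This condition does not order the common information.

Let $V_1$ be uniform on $[1,2]$. Given $V_1$, let $N$ be Poisson with mean $V_1$, and put $V_2=N+\varepsilon V_1$ with $\varepsilon=d^{-1/2}$. Then

$$\psi_1^{-1}\circ\psi_2(t)=\varepsilon t+1-e^{-t},$$

so the condition holds. By Corollary 3.2 and Stirling's formula,

$$\mathcal W(C_1)\ge h(\log V_1)-\eta(d)=\tfrac12\log d+O(1).$$

For $C_2$, we condition on $N$, which costs at most the finite entropy of $N$. The event $N=0$ has probability at most $1/e$. On this event $\log V_2$ has bounded variance, so (2.2) bounds the conditional information by $\frac12\log d+O(1)$.

Given any value $N\ge1$, the variable $\log V_2$ lies in an interval of length at most $\varepsilon$. Any two of the corresponding laws of $\mathbf X$ then have relative entropy at most $d\varepsilon^2=1$, so the conditional information is at most $1$. Thus

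$$\mathcal W(C_2)\le\frac1{2e}\log d+O(1).$$

For all large $d$, the copula $C_2$ has at least as much mutual information as $C_1$, but strictly less common information.

## 6 Conclusion

From dimension six on, the frailty representation of an Archimedean copula carries less information than any essentially different representation as a mixture of products. This characterizes the frailty and determines the common information for every completely monotone generator.

Theorems 3.1 and 4.1 show that the least dimension from which this holds for all generators is $4$, $5$ or $6$. We have not determined which. The last integral in (3.7) vanishes exactly in dimension six, and its analogue in dimension five is negative, so a lower threshold would need a further idea. We do not claim that twelve is the least dimension for normal mixtures. The optimal latent variables in dimensions two and three also remain unknown.
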